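# Optimal Adversarially Robust PAC Learning via Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Shaeiri showed that every class of VC dimension $d$ can be learned robustly, under any perturbation map, at the optimal first-order rate of classical agnostic learning. We give a shorter proof of their full theorem, with a simpler learner: average the robust empirical risk minimizers of all subsamples of one fixed size, and threshold the average. The cross-validation error over all splits is an average of leave-one-out errors, so it obeys a deterministic bound. By Jensen's inequality, it also obeys the tail bound of a single hold-out estimate. These two facts replace prefix averaging and both martingale arguments of the earlier proof. The only result used without proof is the textbook Rademacher bound for VC classes.

## 1 Introduction

We prove the optimal risk bound for adversarially robust PAC learning from two short lemmas, one deterministic and one about a random walk.

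**Formal framework.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a non-empty class, and let $\mathcal U:\mathcal X\to2^{\mathcal X}$ be a perturbation map. Both are known to the learner. For an unknown distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, define
$$
R(f):=\mathbb P_{(x,y)\sim\mathcal D}\bigl[\exists z\in\mathcal U(x):f(z)\ne y\bigr],
\qquad R^\star:=\inf_{h\in\mathcal H}R(h).
$$
The learner receives $m$ independent examples from $\mathcal D$. It must output a classifier, possibly outside $\mathcal H$, whose robust risk $R$ is close to $R^\star$.

**Prior work.** Montasser, Hanneke and Srebro [14] showed that a single robust empirical risk minimizer (RERM) can fail, although every VC class is learnable improperly. Montasser [13] and Hanneke and Shaeiri [9] independently reached the optimal realizable rate by bagging RERMs. The optimal agnostic bound is due to [9], which builds on the solution of the classical case by Engelund Mathiasen, Qian and Zhivotovskiy [8].

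The three papers [8, 9, 13] obtain high probability by the method of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. One trains on many prefixes of the sample and analyzes the resulting losses with a forward and a reverse martingale. Later work on related problems also uses this method [2, 16].

**Our contribution.** We give a new proof of the following theorem, which is Theorem 1 of [9].

**Theorem 1 (Main result).** *There is a universal constant $C$ with the following property. For every $\mathcal H$ with $d:=\operatorname{VC}(\mathcal H)<\infty$ and every $\mathcal U$, there is a deterministic learner such that, for all $\mathcal D$, all $m\ge1$ and all $\delta\in(0,1)$, its output $\widehat h$ on $m$ i.i.d. examples satisfies, with probability at least $1-\delta$,*
$$
R(\widehat h)\le R^\star+C\left(\sqrt{\frac{R^\star\,(d+\log(1/\delta))}{m}}+\frac{d+\log(1/\delta)}{m}\right).
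$$

As in [9], the learner uses none of $d$, $\delta$ and $R^\star$.

### 1.1 Technical Overview

The main idea is easiest to see when the leave-one-out error is bounded by a constant, as in realizable problems. The next proposition illustrates it and is not used later. Here $\operatorname{avg}_T$ is the uniform average over the $k$-subsets $T$ of $[2k]$.

**Proposition 2.** *Let $Z_1,\dots,Z_{2k}$ be i.i.d., and let $\ell$ be a $[0,1]$-valued loss with risk $L$. For each $k$-subset $T$, let $f_T$ be a predictor determined by $(Z_i)_{i\in T}$. Suppose that, almost surely, $\sum_{i\in W}\ell(f_{W\setminus\{i\}};Z_i)\le\Lambda$ for every $(k+1)$-subset $W$. Put $c:=1-1/e$. Then, with probability at least $1-\delta$,*
$$
\operatorname{avg}_T L(f_T)\le\frac{\Lambda+\ln(1/\delta)}{ck}.
$$

*Proof.* Let $H_T:=\sum_{i\notin T}\ell(f_T;Z_i)$. Grouping the pairs $(T,i)$ by $W=T\cup\{i\}$ gives $\operatorname{avg}_TH_T\le k\Lambda/(k+1)\le\Lambda$. For fixed $T$, the examples outside $T$ are independent of $f_T$. Since $e^{-t}\le1-ct$ on $[0,1]$, it follows that $\mathbb E\exp(ckL(f_T)-H_T)\le1$. Jensen's inequality now gives $\mathbb E\exp(ck\operatorname{avg}_TL(f_T)-\Lambda)\le1$, and Markov's inequality finishes the proof. ∎

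**The agnostic case.** We apply this reasoning to averages of RERMs over subsamples of a fixed size. Averaging these once more over the splits gives an average of the same kind, so the splits occur only in the analysis. The following table compares the two proofs.

| | Proof in [9] | This proof |
|---|---|---|
| Score | Average of binomial-bagging scores over $\Theta(m)$ prefixes | One average over subsets of a fixed size |
| Leave-one-out step | Truncation and the Rademacher bound | The same argument, adapted to a fixed size |
| High probability | Forward martingale, reverse martingale on permutation-invariant $\sigma$-fields, and a martingale concentration lemma | Jensen's inequality applied to a hold-out bound (Lemma 4) |
| Threshold | Reduction to a separate result, [8, Lemma 3.3] | Lemma 4 again |
| RERM | Permutation-invariant | No symmetry needed |

### 1.2 Further Implications

On a realizable sample in the classical setting, the one-inclusion predictor makes at most $d$ leave-one-out mistakes [10]. A majority vote has at most twice the average risk of its voters. Hence, for even $m$, Proposition 2 shows that the majority of the one-inclusion predictors of all half-samples has risk at most $6.33\,(d+\ln(1/\delta))/m$ with probability at least $1-\delta$. This is the optimal realizable rate.

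### 1.3 Additional Related Work

**Ideas taken from the earlier proofs.** The truncated loss, the rounding integral in Section 3.2, and the argument for inequality (3) come from [9]. The comparison of retained and omitted examples and the learned threshold appear in [8] for the classical problem. Fixing a worst perturbation before drawing the subsample is central to both [9] and [13]. We prove everything that we take from these papers.

**Subagging and cross-validation.** Averaging over subsets of a fixed size is the subagging of Bühlmann and Yu [4]. Applying Jensen's inequality across splits goes back to Hoeffding's treatment of U-statistics [11]. It was used for cross-validation by Blum, Kalai and Langford [3], and for subagged predictors by Cornec [6]. The expression of leave-$p$-out error as an average of leave-one-out errors is also known; see [5]. What we add is that these facts, together with a deterministic leave-one-out bound, already give the optimal dependence on $\delta$. We are not aware of an earlier use of them for this purpose.

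**Hold-out bounds.** Lemma 4 combines symmetrization with a negative drift, as in [12, 15], with Lundberg's classical ruin bound. Its proof includes both.

### 1.4 Organization

Section 2 fixes notation and states the one external result. Section 3 contains the entire proof of Theorem 1.

## 2 Preliminaries

### 2.1 Notation

The examples are $Z_i=(x_i,y_i)$. For a function $\psi$ of one example and a non-empty index set $A$, write
$$
P_A\psi:=\frac1{|A|}\sum_{i\in A}\psi(Z_i),\qquad \mathcal D\psi:=\mathbb E_{Z\sim\mathcal D}\,\psi(Z).
$$
A *score* is a function $q:\mathcal X\to[0,1]$ with finite range. Its robust loss is
$$
\ell_q(x,y):=\max_{z\in\mathcal U(x)}|q(z)-y|,
$$
with $\max\varnothing:=0$. Thus $R(f)=\mathcal D\ell_f$ for every classifier $f$.

We fix a deterministic RERM rule. It maps $(Z_i)_{i\in A}$, listed by increasing index, to a minimizer $h_A$ of $P_A\ell_h$ over $h\in\mathcal H$.

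**Measurability.** We keep the standing assumption of [9]. For each finite average $q$ of RERM outputs, the value $q(x)$ and the extrema of $q$ over $\mathcal U(x)$ are jointly measurable in the sample and $x$. Nothing more is needed, because the learner compares finitely many thresholds and Lemma 3 holds for each sample separately.

### 2.2 The Rademacher Bound

The VC dimension enters only through the following standard bound [7, Sections 3.2 and 4.3], which [9] also uses. There is a universal constant $K$ such that, for all labeled points $(z_1,y_1),\dots,(z_n,y_n)$, repetitions allowed, and independent uniform signs $\sigma_i$,
$$
\mathbb E\max_{f\in\mathcal H}\sum_{i=1}^n\sigma_i\mathbf 1\{f(z_i)\ne y_i\}\le K\sqrt{dn}.\tag{1}
$$
The bound is usually stated with all $y_i=0$. By symmetry of the signs, the left side does not depend on the labels.

## 3 Proof of the Main Result

**Plan of the proof.** We compare the risk of the output with its validation error, the validation error with a cross-validation error, and the cross-validation error with the error of a fixed $h\in\mathcal H$. Sections 3.2 and 3.3 give the deterministic comparisons, and Section 3.4 gives the probabilistic ones.

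### 3.1 The Learner

If $d=0$, then $\mathcal H$ has one member, and we output it. If $d\ge1$ and $m\le3$, any output satisfies the theorem once $C\ge3$. So assume $d\ge1$ and $m\ge4$, and set
$$
k:=\lfloor m/4\rfloor\ge m/7,\qquad N:=\{1,\dots,3k-1\},\qquad V:=\{3k,\dots,4k-1\}.
$$

> **Subagging with a learned threshold**
>
> 1. Let $g$ be the average of $h_A$ over all $k$-subsets $A$ of $N$.
> 2. Among the classifiers $f_u:=\mathbf 1\{g\ge u\}$ with $u\in(0,1]$, output the one, $\widehat h$, that minimizes $P_V\ell_{f_u}$. Break ties by taking the largest $u$.

The values of $g$ are multiples of $1/J$, where $J:=\binom{3k-1}{k}$. So every $f_u$ equals one of $f_{1/J},f_{2/J},\dots,f_1$.

In the analysis, $T$ ranges over the $(2k-1)$-subsets of $N$, and $\operatorname{avg}_T$ is the uniform average over them. Let $g_T$ be the average of $h_A$ over the $k$-subsets of $T$. By symmetry,
$$
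g=\operatorname{avg}_T g_T .
$$
The score $g_T$ depends on neither of the two disjoint blocks $N\setminus T$ and $V$, each of which contains $k$ examples.

### 3.2 The Truncated Loss

Fix $\alpha\in(0,1/16]$, to be chosen at the end, and put $\phi_q:=\max\{\ell_q-\alpha,0\}$. This is a maximum of convex functions of $q$, so it is convex in $q$.

If $f_u(z)\ne y$, then $|u-y|\le|g(z)-y|$. Hence $f_u$ makes a robust error on $(x,y)$ only if $|u-y|\le\ell_g(x,y)$. The set of such $u$ in $[\alpha,1-\alpha]$ has length at most $\phi_g(x,y)$. The choice of $\widehat h$, this observation, and convexity give in turn
$$
(1-2\alpha)\,P_V\ell_{\widehat h}\;\le\;\int_\alpha^{1-\alpha}P_V\ell_{f_u}\,du\;\le\;P_V\phi_g\;\le\;\operatorname{avg}_TP_V\phi_{g_T}.\tag{2}
$$

### 3.3 A Cross-Validation Bound

**Lemma 3.** *For every sample and every $h\in\mathcal H$,*
$$
\operatorname{avg}_TP_{N\setminus T}\,\phi_{g_T}\le\operatorname{avg}_TP_{N\setminus T}\,\ell_h+\frac{2K^2d}{\alpha k}.
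$$

*Proof.* ① **Regrouping.** Both averages run uniformly over the pairs $(T,i)$ with $i\in N\setminus T$. Group these pairs by $W=T\cup\{i\}$. Each group has $2k$ pairs, so it suffices to prove, for every $2k$-subset $W$ of $N$,
$$
\sum_{i\in W}\phi_{g_{W\setminus\{i\}}}(Z_i)\le\sum_{i\in W}\ell_h(Z_i)+\frac{4K^2d}{\alpha}.\tag{3}
$$

② **One group.** Let $p_i:=\ell_{g_{W\setminus\{i\}}}(Z_i)$ and $I:=\{i\in W:p_i>\alpha\}$. For $i\in I$, fix $z_i\in\mathcal U(x_i)$ attaining $p_i$, and write $e_i(f):=\mathbf 1\{f(z_i)\neq y_i\}$.

Arrange $W$ uniformly at random in a $k\times2$ array, and form $A$ by picking one entry of each row with independent fair coins. Then $A$ is a uniform $k$-subset of $W$. Put $\sigma_i:=-1$ if $i\in A$, and $\sigma_i:=1$ otherwise.

The event $i\notin A$ has probability $1/2$, and conditionally on it the mean of $h_A$ is $g_{W\setminus\{i\}}$. So $p_i=\mathbb E[e_i(h_A)\mid i\notin A]$ for $i\in I$, and
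$$
\sum_{i\in I}p_i=2\,\mathbb E\sum_{i\in I\setminus A}e_i(h_A)
=2\,\mathbb E\sum_{i\in I\cap A}e_i(h_A)+2\,\mathbb E\sum_{i\in I}\sigma_ie_i(h_A).
$$
Since $e_i(h_A)\le\ell_{h_A}(Z_i)$ and $h_A$ is a RERM, the first term on the right is at most $2\,\mathbb E\sum_{i\in A}\ell_h(Z_i)=\sum_{i\in W}\ell_h(Z_i)$.

Given the array, the signs within a column are independent and uniform. Applying (1) to the indices of $I$ in each column bounds the second term by $4K\sqrt{d|I|}\le\alpha|I|+4K^2d/\alpha$. Subtracting $\alpha|I|$ gives (3). ∎

### 3.4 From Cross-Validation to High Probability

We compare two numbers through the jointly convex function
$$
F(a,b):=\exp\Bigl(\tfrac{\alpha k}{4}\bigl[(1-\alpha)a-(1+\alpha)b\bigr]\Bigr).
$$

**Lemma 4 (Hold-out bound).** *Let $P$ and $Q$ be the empirical measures of two independent samples from $\mathcal D^k$.*

*(i) Let $\psi_1,\dots,\psi_J$ be measurable $\{0,1\}$-valued functions such that $j\mapsto\psi_j(Z)$ is monotone for every $Z$, in a direction that may depend on $Z$. Then $\mathbb E\max_jF(P\psi_j,Q\psi_j)\le2$.*

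*(ii) For every measurable $[0,1]$-valued $\psi$, we have $\mathbb EF(P\psi,Q\psi)\le2$.*

*Both statements remain true if $P$ or $Q$ is replaced by $\mathcal D$.*

*Proof.* Since $\psi=\int_0^1\mathbf 1\{\psi>s\}\,ds$, part (ii) follows from the case $J=1$ of (i) by Jensen's inequality. The last statement follows from Jensen's inequality over the sample being replaced. It remains to prove (i).

① **A random walk.** For independent uniform signs $\sigma_i$, let $M_n:=\max_{0\le t\le n}\sum_{i\le t}(\sigma_i-\alpha)$. We claim that $\mathbb P[M_n\ge x]\le e^{-2\alpha x}$ for all real $x$. This is clear if $n=0$ or $x\le0$. Otherwise, conditioning on $\sigma_1$ and using induction,
$$
\mathbb P[M_n\ge x]\le\mathbb E\,e^{-2\alpha(x-\sigma_1+\alpha)}=e^{-2\alpha x}\,e^{-2\alpha^2}\cosh(2\alpha)\le e^{-2\alpha x}.
$$
Consequently $\mathbb E\,e^{\alpha M_n}\le1+\int_1^\infty s^{-2}\,ds=2$.

② **Swapping.** Call the two samples $(Z_i)$ and $(Z_i')$. Exchanging $Z_i$ with $Z'_i$ whenever $\sigma_i=-1$ preserves their joint law. It turns $k[(1-\alpha)P\psi_j-(1+\alpha)Q\psi_j]$ into
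$$
\sum_{i=1}^k(\sigma_i-\alpha)\psi_j(Z_i)+\sum_{i=1}^k(-\sigma_i-\alpha)\psi_j(Z'_i).
$$
Fix the samples, and split each sum in two according to the direction of monotonicity at the example. In each of the four parts, the sets of indices at which $\psi_j=1$ are nested as $j$ varies. They are therefore initial segments of one ordering, which does not depend on the signs.

So the $r$-th part is bounded above, for all $j$ at once, by a variable $M^{(r)}$ distributed as some $M_n$. By convexity,
$$
\mathbb E\exp\Bigl(\frac\alpha4\sum_{r=1}^4M^{(r)}\Bigr)\le\frac14\sum_{r=1}^4\mathbb E\,e^{\alpha M^{(r)}}\le2. \qquad ∎
$$

*Proof of Theorem 1.* Fix $h\in\mathcal H$ with $R(h)\le R^\star+1/k$.

① **Three comparisons.** We claim that $\mathbb EF(a_r,b_r)\le2$ for each of the pairs
$$
\begin{aligned}
a_1&:=R(\widehat h), & b_1&:=P_V\ell_{\widehat h},\\
a_2&:=\operatorname{avg}_TP_V\phi_{g_T}, & b_2&:=\operatorname{avg}_TP_{N\setminus T}\,\phi_{g_T},\\
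a_3&:=\operatorname{avg}_TP_{N\setminus T}\,\ell_h,\qquad & b_3&:=R(h).
\end{aligned}
$$

For the first pair, condition on the examples in $N$, which fixes $g$. The loss $\ell_{f_u}(x,y)$ is nonincreasing in $u$ if $y=0$, and nondecreasing if $y=1$. So Lemma 4(i) applies to $\psi_j=\ell_{f_{j/J}}$ with the measures $\mathcal D$ and $P_V$, and $\ell_{\widehat h}$ is one of these functions.

For the second pair, fix $T$ and condition on the examples in $T$. This fixes $g_T$ and leaves $V$ and $N\setminus T$ as two independent samples, so Lemma 4(ii) applies to $\phi_{g_T}$. Convexity of $F$ then gives, whatever the dependence between different splits,
$$
\mathbb EF(a_2,b_2)\le\operatorname{avg}_T\,\mathbb EF\bigl(P_V\phi_{g_T},\,P_{N\setminus T}\,\phi_{g_T}\bigr)\le2.
$$
In the same way, $\mathbb EF(a_3,b_3)\le\operatorname{avg}_T\mathbb EF(P_{N\setminus T}\,\ell_h,\mathcal D\ell_h)\le2$.

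② **Joining them.** By Markov's inequality and a union bound, with probability at least $1-\delta$ all three values $F(a_r,b_r)$ are at most $6/\delta$. Take logarithms and use $(1-\alpha)/(1+\alpha)\ge1-2\alpha$ to get
$$
(1-2\alpha)\,a_r\le b_r+\frac{4\ln(6/\delta)}{\alpha k},\qquad r=1,2,3.
$$
Inequality (2) says that $(1-2\alpha)b_1\le a_2$, and Lemma 3 says that $b_2\le a_3+2K^2d/(\alpha k)$. Together these five inequalities give
$$
(1-2\alpha)^4R(\widehat h)\le R^\star+\frac B\alpha,
\qquad B:=\frac{2K^2d+12\ln(6/\delta)+1}{k}.
$$

③ **Choosing $\alpha$.** Take $1/\alpha:=16+4\sqrt{R^\star/B}$, which does not depend on the sample. Since $\alpha\le1/16$, we have $(1-2\alpha)^{-4}\le(1-8\alpha)^{-1}\le1+16\alpha$. Therefore
$$
R(\widehat h)\le R^\star+16\alpha R^\star+\frac B\alpha+16B\le R^\star+8\sqrt{R^\star B}+32B.
$$
Finally, $k\ge m/7$ and $d\ge1$, so $B$ is at most a universal constant times $(d+\log(1/\delta))/m$. ∎
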